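# Kernel-based Distributed Learning Without Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for averaged kernel estimators with a general convex loss assume that the expected loss is curved at its minimum, and conclude that splitting the sample into few subsets does no harm. We show that without curvature the splitting becomes necessary. Consider a Sobolev kernel, a robust loss such as the absolute or Huber loss, and symmetric errors. The average of $m$ local estimators, each computed from $n$ observations, has risk $O(1/m+n^{-p})$, where $p$ is determined by the source and capacity conditions. No density, moment or curvature condition is needed. With $N=mn$, the choice $m\asymp N^{p/(p+1)}$ therefore gives the minimax rate $N^{-p/(p+1)}$. Conversely, if the error has finite Fisher information and the curvature is zero, no other order of $m$ attains this rate, whatever the regularization parameter. The central estimator is then polynomially slower and can be inconsistent.

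**Keywords:** Bregman divergence; Divide-and-conquer; Learning rate; Median regression; Sobolev space.

## 1. Introduction

Regularization in a reproducing kernel Hilbert space (RKHS) is a standard way to estimate a regression function from $N$ observations. For the least-squares loss, the optimal rate under a source condition of order $r$ and a capacity condition of order $s$ is $N^{-p/(p+1)}$, where $p=(1+2r)/s$ (Caponnetto and De Vito, 2007). To reduce the computation, one can split the sample into $m$ subsets of size $n$ and average the $m$ fits. Zhang et al. (2015) showed that this keeps the optimal rate if $m$ is not too large. For least-squares smoothing splines, the largest admissible $m$ was found by Shang and Cheng (2017) for a regular design, and up to a logarithm by Liu et al. (2018) for a random design.

Lian (2022) treated the quantile loss, and Lian and Guo (2026) treated a general class of convex losses. They bound an empirical process of Bregman divergences in order to compare each local fit with a weighted least-squares estimator. The comparison rests on their assumption (A6), which says that the expected Bregman divergence is a nondegenerate quadratic near the truth. For median regression, this means that the error density is positive at the median. In that setting splitting can at best preserve the rate, and Lian and Guo advise against treating $m$ as a tuning parameter.

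We ask what happens to the same estimator when (A6) fails. One might expect the average to deteriorate along with the central estimator. For symmetric errors it does not. We prove that for the absolute and Huber losses, for all $m$ and $n$,

$$\inf_{\lambda>0}\ \sup_{f_0,\ \text{error law}}E\|\bar f-f_0\|^2\asymp \frac1m+\frac1{n^{p}}.$$

Here $\bar f$ is the average, $\lambda$ is the regularization parameter, and the error law ranges over all symmetric laws with a bound on one quantile. For fixed $N$, this risk is of constant order at $m=1$. It falls to the minimax rate at $m^*=N^{p/(p+1)}$, and then rises again. The contributions are as follows.

- The upper bound holds for a class of robust losses, has no logarithmic factor, and allows discrete, heteroscedastic and arbitrarily heavy-tailed errors.
- The need to split is not only a worst-case effect. For *each* symmetric error with finite Fisher information and zero curvature, the minimax rate is attainable if and only if $m\asymp m^*$.
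- The upper bound is also new under (A6). For cubic spline median regression with symmetric errors, it gives the optimal rate with $N^{4/5}$ subsets, which is the largest possible order. Lian and Guo (2026) allow $N^{9/95}$.

Averaging medians is an old idea for a scalar location. The sample median is slow when the density vanishes at the median (see Knight, 1998), and means of subsample medians were studied by Knight and Bassett (n.d.) and Zhong et al. (2021). In that problem symmetry makes each local estimate unbiased. In an RKHS the penalty destroys this property. We must show that the bias is only $n^{-p/2}$, although each local fit has an error of constant order. Banerjee et al. (2019) found that splitting improves pointwise rates in isotonic regression but worsens the maximal risk, whereas here the maximal risk improves. Symmetry is known to help a central Huber estimator whose threshold is large enough (Fan et al., 2022), but such a threshold restores the curvature.

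Among distributed results, Volgushev et al. (2019) showed that averaged spline quantile estimators with $k$ basis functions can lose their oracle behavior once $m\gtrsim\sqrt{N/k}$. Under symmetry we reach the order $N/k$, with $k$ the effective dimension. Recent work on distributed robust kernel learning uses a smoothed loss with repeated communication (Chang et al., 2026), or bounded responses with a growing robustness parameter (Meng et al., 2026). We know of no earlier rate for averaged kernel estimators without curvature.

Since our local fits are inconsistent, a quadratic approximation is not available. We instead treat the first-order condition as a differential equation with point sources and iterate an energy inequality from large scales to small ones. This scheme is borrowed from elliptic regularity theory (Bernis, 1984; Avellaneda and Lin, 1987). It shows that the observations at which the empirical loss is curved leave no large holes. As in Krieg and Sonnleitner (2024), averaging over the sizes of the holes avoids a logarithm.

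Section 2 gives the setting and assumptions, Section 3 the results, and Section 4 an example. Section 5 discusses what remains open. The proofs are in the appendices.

Notation: $\|\cdot\|$ is the $L^2(P_x)$ norm, where $P_x$ is the law of the predictor, and $P_n$ is the empirical measure of one subset. The RKHS is $\mathcal H$, its kernel is $K$, and $K_x=K(x,\cdot)$. The operator $\mathcal L=E[K_x\otimes K_x]$ satisfies $\langle f,\mathcal Lf\rangle_{\mathcal H}=\|f\|^2$. Positive constants $c,C$ may change between occurrences and never depend on $m,n,\lambda$ or $f_0$. They depend on the error law only in the lower bounds and the corollaries. Cubes are closed and parallel to the axes.

## 2. One-shot distributed learning with a robust loss

We observe $N=mn$ independent copies of $(x,y)$, where $y=f_0(x)+\varepsilon$ and $x\in[0,1]^d$. They are split into subsets $\mathcal S_1,\dots,\mathcal S_m$ of size $n$, and

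$$\widehat f_j=\arg\min_{f\in\mathcal H}\frac1n\sum_{i\in\mathcal S_j}\rho(y_i-f(x_i))+\lambda\|f\|_{\mathcal H}^2,\qquad \bar f=\frac1m\sum_{j=1}^m\widehat f_j.\tag{1}$$

The case $m=1$ is the central estimator. We write $\widehat f$ for a single local estimator and use the following assumptions.

**(B1)** $\rho$ is even, convex and 1-Lipschitz. It either has a corner at zero or is strongly convex near zero.

**(B2)** $x$ has a density between two positive constants $c_x$ and $C_x$. The space $\mathcal H$ is the Sobolev space $H^\beta([0,1]^d)$ with an equivalent norm, for an integer $\beta>d/2$. Its inner product is local: $\langle f,g\rangle_{\mathcal H}=0$ whenever $f$ and $g$ have disjoint supports.

**(B3)** $f_0\in\mathcal H_r=\{\mathcal L^rg:\|g\|_{\mathcal H}\le1\}$ for some $r\in[0,1/2]$.

**(B4)** Given $x$, the law of $\varepsilon$ is symmetric about zero.

**(B5)** (For lower bounds only.) $\varepsilon$ is independent of $x$ and has an absolutely continuous density $q$ with $I_q=\int (q')^2/q<\infty$.

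After normalization, (B1) covers the absolute, Huber, pseudo-Huber and log-cosh losses. Assumption (B2) covers the standard Sobolev inner product in any dimension. For $d=1$ it also covers the smoothing spline kernels and the Matérn kernels of half-integer order. It implies that the eigenvalues of $\mathcal L$ satisfy $\mu_j\asymp j^{-1/s}$ with $s=d/(2\beta)<1$ (Edmunds and Triebel, 1996). Assumption (B3) is the source condition of Lian and Guo (2026). Assumption (B4) takes the place of their (A6), and it identifies $f_0$ even if the median is not unique.

With the law of $(x,\varepsilon)$ held fixed, put

$$\mathcal E(m,n,\lambda)=\sup_{f_0\in\mathcal H_r}E\|\bar f-f_0\|^2,\qquad p=\frac{1+2r}{s},\qquad m^*=N^{\frac p{p+1}}.$$

The usual minimax rate is $1/m^*$.

Let $\psi$ be an odd selection of the subderivative of $\rho$. The Bregman divergence and its expectation are

$$D(\varepsilon,t)=\rho(\varepsilon-t)-\rho(\varepsilon)+\psi(\varepsilon)t\ge0,\qquad \Lambda(t)=ED(\varepsilon,t).$$

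Under (B4) and (B5), the excess risk of $f$ is $E\Lambda(f(x)-f_0(x))$, so (A6) requires $\Lambda''(0)>0$. We call $\Lambda''(0)$ the *curvature*. We say that $\Lambda$ is *flat of order* $\gamma\in[0,\infty)$ if $\Lambda(t)\le C|t|^{2+\gamma}$, and flat of order $\infty$ if it vanishes near zero.

**Proposition 1** *Under (B1), (B4) and (B5), $\Lambda''(t)=\int q(u-t)\,d\psi(u)$, and $\Lambda$ is flat of order 0. If $\Lambda''(0)=0$, it is flat of order 1.*

For the absolute loss the curvature is $2q(0)$. For the Huber loss with threshold $\tau$ it is $P(|\varepsilon|\le\tau)/\tau$.

## 3. Main results

The upper bound is built from five lemmas. The first reduces it to smooth losses.

**Lemma 1** *Under (B1), there is $c_1\in(0,1)$ such that $\rho$ is a uniform limit of even, convex, 1-Lipschitz $C^2$ functions whose derivatives $\psi$ satisfy*

$$\psi'(t)\ge c_1\quad\text{whenever }|\psi(t)|\le c_1.\tag{2}$$

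*For fixed $\lambda$, the corresponding estimators converge to $\widehat f$ in $\mathcal H$, uniformly in the data.*

We next rescale so that the design points have unit spacing on average. Let $R_n=n^{1/d}$, $z=R_nx$ and $\Omega=[0,R_n]^d$, and regard functions of $x$ as functions of $z$. Write $|v|_{j,Q}^2=\int_Q|\nabla_z^jv|^2dz$ and $[v,w]=n^{1-1/s}\langle v,w\rangle_{\mathcal H}$. By (B2),

$$[v,v]\asymp|v|_{\beta,\Omega}^2+R_n^{-2\beta}|v|_{0,\Omega}^2.\tag{3}$$

Write $\lambda=\kappa n^{-1/s}$ and $u=2\kappa\widehat f$. The first-order condition for (1) becomes

$$[u,v]=\sum_{i=1}^n\psi_iv(z_i)\quad\text{for all }v\in\mathcal H,\qquad \psi_i\in\partial\rho(y_i-\widehat f(x_i)).\tag{4}$$

Since $|\psi_i|\le1$, we always have $\|\widehat f\|_{\mathcal H}\le C/\lambda$. The next lemma allows (4) to be used on part of $\Omega$.

**Lemma 2** *Assume (B2). Let $Q'\subset Q\subset\Omega$ be cubes, and let $t>0$ be at most the side of $Q$. Suppose $Q$ contains every point of $\Omega$ within $\ell^\infty$-distance $t$ of $Q'$. For any $\theta>0$ and $v\in\mathcal H$, there is a smooth $\chi$ with $1_{Q'}\le\chi\le1_Q$ on $\Omega$ and*

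$$c_2|v|_{\beta,Q'}^2\le[v,\chi v]+\theta|v|_{\beta,Q}^2+C_\theta t^{-2\beta}|v|_{0,Q}^2,$$

*where $c_2>0$ does not depend on $\theta$.*

Call the numbers $R_n2^{-j}\ge1$, $j=0,1,\dots$, *scales*. For $z\in\Omega$, let $Q(z,R)$ be the cube of side $R$ inside $\Omega$ whose center is closest to $z$. It contains $z$, and the pair $Q(z,R/2)\subset Q(z,R)$ satisfies the hypothesis of Lemma 2 with $t=R/4$.

Fix $\sigma\ge1$. An observation is *moderate* if $|\varepsilon_i|\le\sigma$, and an *outlier* otherwise. Let $k_0=k_0(d,\beta)$ be the integer in the sampling inequality (9) of Appendix A. Given an integer $k$ and $\eta>0$, a cube of side $R$ is *regular* if

- (a) it contains at most $2C_xR^d$ design points;
- (b) each of its $(kk_0)^d$ equal subcubes contains at least $(c_x/4)(R/(kk_0))^d$ moderate points;
- (c) it contains at most $\eta R^d$ outliers.

**Lemma 3** *Assume (B1), (B2) and (2). There are $k$ and $C$ such that the following holds for all sufficiently small $\eta$. Suppose $2\kappa(\sigma+1+\|f_0\|_\infty)\le\eta$. Let $R$ be a scale, and suppose $Q(z,R')$ is regular at every scale $R'\ge R$. Then, for $Q=Q(z,R)$,*

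$$|u|_{\beta,Q}^2\le C\eta R^{2\beta+d},\qquad \sup_Q|u|\le C\eta^{1/2}R^{2\beta}.$$

Call observation $i$ *active* if $|\psi_i|\le c_1$. By (2), the loss is curved at its residual. For the absolute loss, such observations are fitted exactly.

**Lemma 4** *Assume (B1)–(B3) and (2). There are $\eta_0,c_0\in(0,1)$ such that, if*

$$\sigma\ge1,\qquad P(|\varepsilon|>\sigma\mid x)\le\eta_0\ \text{ a.s.},\tag{5}$$

*and $\kappa\le c_0/\sigma$, then*

*(i) $\sup_xE\widehat f(x)^2\le C\kappa^{-2}$;*

*(ii) any fixed cube in $\Omega$ of side $R$ contains an active point with probability at least $1-C\exp(-cR^{d/2})$.*

For a $C^2$ loss, let $\psi_i'=\psi'(y_i-\widehat f(x_i))$ and $T=\frac1{2n}\sum_i\psi_i'K_{x_i}\otimes K_{x_i}$. The implicit function theorem gives

$$\frac{\partial\widehat f}{\partial y_i}=\frac{\psi_i'}{2n}(T+\lambda)^{-1}K_{x_i}.\tag{6}$$

Thus the derivative of $\widehat f$ with respect to $f_0$ is $(T+\lambda)^{-1}T$. The following inequality for the random Hessian $T$ replaces (A6).

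**Lemma 5** *Under the conditions of Lemma 4, $\ \mathcal L^{1/2}E[\lambda(T+\lambda)^{-1}]\mathcal L^{1/2}\le Cn^{-1/s}I$.*

**Theorem 1** *Assume (B1)–(B4) and (5), and let $\lambda=\kappa n^{-1/s}$ with $0<\kappa\le c_0/\sigma$. Then, for all $m,n\ge1$,*

$$\mathcal E(m,n,\lambda)\le C\left(\frac1{\kappa^2m}+\frac1{n^p}\right).$$

*The constants $\eta_0,c_0,C$ depend only on the loss, the kernel, $c_x$ and $C_x$.*

**Corollary 1** *In Theorem 1, fix $\kappa$ and take $m\asymp m^*$. Then $\mathcal E(m,n,\lambda)\le CN^{-\frac{1+2r}{1+2r+s}}$.*

**Remark 1** Condition (5) bounds a single quantile, and every error independent of $x$ satisfies it for some $\sigma$. In Corollary 1, $\lambda\asymp N^{-1/(1+2r+s)}$, which is the order used by Lian and Guo (2026). The difference lies in the number of subsets. One machine can process many subsets and send their mean, so $m^*$ physical machines are not needed.

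We turn to lower bounds. Let $V=\sup_{f_0\in\mathcal H_r}E\|\widehat f-f_0\|^2$ be the risk of one local fit. With positive curvature one expects a variance of order $1/(n\lambda^s)$. A flat $\Lambda$ forces a larger error.

**Lemma 6** *Assume (B1)–(B5), with $\Lambda$ flat of order $\gamma\in[0,\infty]$. For all sufficiently large $n$ and all $\lambda>0$,*

$$V\ge c\min\Big\{1,\ (n\lambda^s)^{-\frac2{2+\gamma(2-s)}}\Big\}.$$

**Theorem 2** *Assume (B1)–(B5), with $\Lambda$ flat of order $\gamma\in[0,\infty]$, and let $a=2/(2+\gamma)\in[0,1]$. For all $m,n\ge1$,*

$$\inf_{\lambda>0}\mathcal E(m,n,\lambda)\ge c\left\{(mn^a)^{-\frac p{p+a}}+n^{-p}\right\}=\frac c{m^*}\left\{\Big(\frac{m^*}m\Big)^{\frac{(1-a)p}{p+a}}+\Big(\frac m{m^*}\Big)^p\right\}.$$

By Proposition 1 we can always take $a=1$. Hence $m\lesssim m^*$ is necessary for the optimal rate, even under (A6). When the curvature is zero we can take $a=2/3$. Together with Corollary 1, this gives the following.

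**Corollary 2** *Assume (B1)–(B5) and $\Lambda''(0)=0$. Then $\inf_\lambda\mathcal E(m,n,\lambda)=O(1/m^*)$ if and only if $m\asymp m^*$. For every $\lambda$, the risk of the central estimator exceeds $1/m^*$ by a factor of at least $c(m^*)^{p/(3p+2)}$.*

Taking $a=0$ matches Theorem 1 for every $m$ and $n$.

**Corollary 3** *Assume (B2)–(B4), and let $\rho$ be the Huber loss with threshold $\tau$, or the absolute loss with $\tau=0$. If (B5) holds and $q$ vanishes on a neighborhood of $[-\tau,\tau]$, then*

$$\inf_{\lambda>0}\mathcal E(m,n,\lambda)\asymp\frac1m+\frac1{n^p}.$$

*For fixed $\sigma>\max(1,\tau)$, the same holds with $\mathcal E$ replaced by its supremum over all error laws satisfying (B4) and (5).*

**Remark 2** The second statement follows from the first, because the class contains such a density $q$ and Theorem 1 is uniform over the class. It remains true if the supremum is restricted to smooth, strictly positive densities. Indeed, $\bar f$ is bounded for fixed $\lambda$, so mixing a smooth $q$ with a vanishing proportion of a Gaussian changes the risk by a vanishing amount. Thus, even among errors satisfying (A6), a uniformly optimal rate requires $m\asymp m^*$.

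## 4. An example

Lian and Guo (2026) simulate with the cubic spline kernel, whose squared norm is $f(0)^2+f'(0)^2+\int_0^1(f'')^2$. It satisfies (B2) with $s=1/4$, and the errors in their Huber and median experiments satisfy (B4) and (5). For $r=0$ we have $p=4$, and the optimal rate is $N^{-4/5}$.

Their Corollary 2 gives this rate for $m\lesssim N^{1/5}$ with the Huber loss, and for $m\lesssim N^{9/95}$ with the absolute loss. Corollary 1 gives it at $m\asymp N^{4/5}$ for both losses. Their result does not need symmetry and allows more general kernels, so neither result contains the other. Table 1 shows the effect of the error law.

Table 1: The order of $\inf_\lambda\mathcal E$ for the absolute loss, under (B4) and (B5). Entries marked $\gtrsim$ are lower bounds only.

| Error density | $m=1$ | $m\asymp N^{2/5}$ | $m\asymp N^{4/5}$ | $m\asymp N^{9/10}$ |
|---|---|---|---|---|
| Gaussian or Cauchy | $\gtrsim N^{-4/5}$ | $\gtrsim N^{-4/5}$ | $N^{-4/5}$ | $N^{-2/5}$ |
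| $\propto t^2e^{-t^2/2}$ | $\gtrsim N^{-4/9}$ | $\gtrsim N^{-28/45}$ | $N^{-4/5}$ | $N^{-2/5}$ |
| zero near the origin | $1$ | $N^{-2/5}$ | $N^{-4/5}$ | $N^{-2/5}$ |

In the second row the density is smooth and the median is unique. Even so, the average of $N^{4/5}$ small fits is polynomially more accurate than the best-tuned fit to all the data.

## 5. Conclusions

For symmetric errors, splitting the sample can replace the curvature assumption in distributed kernel learning. When the curvature is zero, the number of subsets is a statistical tuning parameter with a single optimal order.

Several cases are not settled here. We do not claim that Theorem 2 is sharp for $0<\gamma<\infty$ and $m\ll m^*$. With positive curvature, Theorem 1 gives the optimal rate at $m\asymp m^*$ but not at intermediate values of $m$. The lower bounds concern deterministic $\lambda$, which may depend on the error law. Finally, fractional smoothness and nonlocal inner products would require a substitute for Lemma 2.

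## Appendix A: Proofs for the upper bound

We use three standard inequalities on a cube $Q$ of side $R$. For $\theta>0$, $0<t\le R$ and $0\le j<\beta$, the Sobolev interpolation inequalities (Adams and Fournier, 2003, Chapter 5) give, after scaling,

$$t^{-2(\beta-j)}|v|_{j,Q}^2\le\theta|v|_{\beta,Q}^2+C_\theta t^{-2\beta}|v|_{0,Q}^2,\tag{7}$$

$$\sup_Qv^2\le\theta R^{2\beta-d}|v|_{\beta,Q}^2+C_\theta R^{-d}|v|_{0,Q}^2.\tag{8}$$

There is also $k_0=k_0(d,\beta)$ such that, if a finite set $S\subset Q$ meets each of the $k_0^d$ equal subcubes of $Q$, then

$$\sup_Q|v|\le C\big(R^{\beta-d/2}|v|_{\beta,Q}+\max_S|v|\big).\tag{9}$$

This is a sampling inequality in the sense of Narcowich et al. (2005). To verify it, note that by the Bramble–Hilbert lemma, $v$ is uniformly within $CR^{\beta-d/2}|v|_{\beta,Q}$ of a polynomial $g$ of degree less than $\beta$. Since $\sup_Q|\nabla g|\le CR^{-1}\sup_Q|g|$, we have $\sup_Q|g|\le2\max_S|g|$ for large $k_0$.

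**Proof of Lemma 1.** Let $\rho_\omega$ be the convolution of $\rho$ with the triangular density on $[-\omega,\omega]$. It is even, convex, 1-Lipschitz and $C^2$, and $|\rho_\omega-\rho|\le\omega$.

If $\rho'(0+)=b>0$, then $\rho-b|\cdot|$ is even and convex. Hence $\rho_\omega''\ge b/\omega$ on $[-\omega/2,\omega/2]$, and $|\rho_\omega'|\ge3b/4$ outside this interval. If instead $\rho$ is $b$-strongly convex on $[-2t,2t]$ and $\omega\le t$, then $\rho_\omega''\ge b$ on $[-t,t]$, and $|\rho_\omega'|\ge bt$ outside. In both cases (2) holds uniformly for small $\omega$.

Strong convexity of the penalty bounds the squared $\mathcal H$-distance between the two minimizers by $2\omega/\lambda$. □

**Proof of Lemma 2.** For an integer $M$, consider the disjoint, possibly empty, subsets of $Q$ given by

$$S_j=\{z\in\Omega:(j-1)t/M<\operatorname{dist}_\infty(z,Q')\le jt/M\},\qquad 1\le j\le M.$$

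Choose $j$ with $|v|_{\beta,S_j}^2\le|v|_{\beta,Q}^2/M$, and put $\Delta(z)=M\operatorname{dist}_\infty(z,Q')/t-(j-1)$. By mollification, there are smooth $\chi,\zeta$ with values in $[0,1]$ and derivatives of order $l\le\beta$ bounded by $C(M/t)^l$, such that

- $\chi=1$ on $\{\Delta\le0.4\}$ and $\chi=0$ on $\{\Delta\ge0.6\}$;
- $\zeta=1$ on $\{0.3\le\Delta\le0.7\}$ and $\zeta=0$ outside $\{0.1<\Delta<0.9\}$.

The functions $(1-\chi)(1-\zeta)v$ and $\chi v$ have disjoint supports, as do $(1-\chi)\zeta v$ and $\chi(1-\zeta)v$. By locality,

$$[v,\chi v]=[\chi v,\chi v]+[(1-\chi)\zeta v,\chi\zeta v].$$

By (3), the first term is at least $c_2|v|_{\beta,Q'}^2$. By (3), Leibniz's rule and $t\le R_n$, the second is at most

$$C|v|_{\beta,S_j}^2+C_M\sum_{l<\beta}t^{-2(\beta-l)}|v|_{l,Q}^2$$

in absolute value, with $C$ independent of $M$. Take $M\ge2C/\theta$ and apply (7) to the sum. □

**Proof of Lemma 3.** Write $u_i=u(z_i)$, and let $G(Q)$ index the moderate points in $Q$. For a cube of side $R$, define

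$$\Phi(Q)=R^{-2\beta-d}\Big(|u|_{\beta,Q}^2+\sum_{i\in G(Q)}|u_i|\Big).$$

Let $Q$ be regular with $R\ge1$, and write $\Phi=\Phi(Q)$. Cut $Q$ into $k^d$ equal cubes $Q_l$. In each of the $k_0^d$ subcubes of $Q_l$, select the moderate point with the smallest $|u_i|$. By (b) and (9),

$$\sup_{Q_l}|u|\le C(R/k)^{\beta-d/2}|u|_{\beta,Q_l}+C_kR^{2\beta}\Phi.$$

Taking the maximum over $l$, or squaring and summing, gives

$$\sup_Q|u|\le C_kR^{2\beta}(\Phi^{1/2}+\Phi),\qquad R^{-2\beta}|u|_{0,Q}^2\le R^{2\beta+d}(Ck^{-2\beta}\Phi+C_k\Phi^2).\tag{10}$$

Condition (2) implies $\psi(1)\ge c_1$. Consider a moderate observation. If $|\widehat f(x_i)|\ge|y_i|+1$, its residual has magnitude at least one and sign opposite to $u_i$, so $\psi_iu_i\le-c_1|u_i|$. Otherwise $|u_i|\le\eta$. In both cases

$$\psi_iu_i\le-c_1|u_i|+2\eta.$$

For an outlier in $Q$ we use $\psi_iu_i\le\sup_Q|u|$. Let $\chi$ be smooth with $1_{Q'}\le\chi\le1_Q$. Taking $v=\chi u$ in (4), and using (a), (c) and (10), we obtain

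$$[u,\chi u]+c_1\sum_{i\in G(Q')}|u_i|\le C_k\eta R^{2\beta+d}(1+\Phi).\tag{11}$$

For $Q=Q(z,R)$ and $Q'=Q(z,R/2)$, Lemma 2, (10) and (11) give

$$\Phi(Q')\le(C\theta+C_\theta k^{-2\beta})\Phi+C_{\theta,k}\Phi^2+C_k\eta(1+\Phi).$$

Choose $\theta$ and then $k$ so that the first coefficient is at most $1/4$. We can also apply (11) with $Q'=Q=\Omega$ and $\chi=1$. Thus, for some $C_3\ge1$ independent of $\eta$,

$$\Phi(Q')\le\tfrac14\Phi+C_3\Phi^2+C_3\eta(1+\Phi),\qquad \Phi(\Omega)\le C_3\eta(1+\Phi(\Omega)).$$

Let $\eta\le1/(16C_3^2)$. The second inequality gives $\Phi(\Omega)\le4C_3\eta$. The first shows that $\Phi(Q)\le4C_3\eta$ implies $\Phi(Q')\le4C_3\eta$. By induction this bound holds down to the scale in the statement, and (10) completes the proof. □

**Proof of Lemma 4.** Let $Q_i^t$ be the cube of side $t$ centered at $z_i$. Call $z_i$ *isolated in* $Q$ if $Q_i^2\subset Q$ and $Q_i^2$ contains no other design point. For such a point, take a smooth bump $\varphi$ supported in $Q_i^{1/3}$ with $\varphi(z_i)=1$. Take also a cutoff $\zeta$ supported in $Q_i^1$ and equal to one on $Q_i^{2/3}$. By (4), locality, (3) and (7),

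$$|\psi_i|=|[\zeta u,\varphi]|\le C\big(|u|_{\beta,Q_i^1}+|u|_{0,Q_i^1}\big).\tag{12}$$

*Choice of constants.* Fix $k$ as in Lemma 3 and require $\eta_0\le1/2$. For the moment, replace the sample of pairs $(z_i,\varepsilon_i)$ by a Poisson process with the same mean measure. By Chernoff's bound, a cube of side $R$ violates (a) or (b) with probability at most $Ce^{-cR^d}$.

The same bound holds for the probability that the cube has no isolated point. Indeed, it contains $\lfloor R/3\rfloor^d$ cubes of side 3 with disjoint interiors. Independently and with probability at least $c$, each of them contains exactly one point, located in its central unit cube.

Choose $R_*\ge1$ so large that these bounds, summed over all scales $R\ge R_*$, total at most $1/4$. This choice does not involve $\eta$. When $R_n\ge R_*$, let $R_0$ be the scale in $[R_*,2R_*)$. By Lemma 3 and (12), we can now fix $\eta$ so small that, for the actual sample,

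$$\begin{gathered}\text{if }Q(z,R)\text{ is regular at all scales }R\ge R_0,\\ \text{then every point isolated in }Q(z,R_0)\text{ is active.}\end{gathered}\tag{13}$$

Here $c_0$ is chosen so that $\kappa\le c_0/\sigma$ implies the condition on $\kappa$ in Lemma 3 for all $f_0\in\mathcal H_r$.

Finally, take $\eta_0\le\eta^2/(32C_x)$. In the Poisson model, Chebyshev's inequality bounds the probability that (c) fails by $4C_x\eta_0/(\eta^2R^d)$. The sum over all scales is at most $1/4$. With all constants fixed, Chernoff's bound also gives, for the actual sample,

$$P(\text{a given cube of side }R\text{ is not regular})\le Ce^{-cR^d}.\tag{14}$$

*Part (i).* Let $R(z)$ be the smallest scale $R$ such that $Q(z,R')$ is regular at all scales $R'\ge R$. Put $R(z)=R_n$ if there is none. Then $|u(z)|\le CR(z)^{2\beta}$. This follows from Lemma 3, or from $\|\widehat f\|_{\mathcal H}\le C/\lambda$ in the exceptional case. If $R(z)=R\ge2$, one of $Q(z,R)$ and $Q(z,R/2)$ is not regular. Hence (14) gives $Eu(z)^2\le C$.

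*Part (ii).* We may assume that $R$ exceeds a large constant. Let $R_1\ge R_0$ be the scale in $[\sqrt R/2,\sqrt R)$. Inside the given cube, choose $M\asymp R^{d/2}$ disjoint cubes $Q(w_l,R_1)$ whose union has design probability at most $1/2$. Let $A_l$ be the event that $Q(w_l,R_0)$ has an isolated point and $Q(w_l,R')$ is regular at all scales $R_0\le R'\le R_1$.

In the Poisson model these events are independent, and each has probability at least $1/2$. So none occurs with probability at most $2^{-M}$. The actual sample is the Poisson process conditioned to have $n$ points. For an event determined by a set of design probability $\alpha\le1/2$, this conditioning increases the probability by a factor of at most

$$\frac{\max_jP\{\mathrm{Poisson}(n(1-\alpha))=j\}}{P\{\mathrm{Poisson}(n)=n\}}\le C.$$

Thus some $A_l$ occurs with probability at least $1-C2^{-M}$. By (14) and a union bound, all cubes $Q(w_l,R')$ at scales $R'>R_1$ are regular with probability at least $1-Ce^{-cR^{d/2}}$. Now apply (13). □

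**Proof of Lemma 5.** For $v\in\mathcal H$, define a measure on $\Omega$ by

$$\nu_v(A)=\sum_{i\text{ active},\ z_i\in A}v(z_i)^2+|v|_{\beta,A}^2+R_n^{-2\beta}|v|_{0,A}^2.$$

By (2), (3) and $\kappa\le1$,

$$\langle v,(I+T/\lambda)v\rangle_{\mathcal H}\ge cn^{1/s-1}\nu_v(\Omega).\tag{15}$$

Let $\widetilde R(z)$ be the smallest scale $R$ at which each of the $k_0^d$ subcubes of $Q(z,R)$ contains an active point. Put $\widetilde R(z)=R_n$ if there is none. By Lemma 4(ii), every moment of $\widetilde R(z)$ is bounded uniformly in $z$ and $n$. By (9), or by (8) in the exceptional case,

$$v(z)^2\le C\widetilde R(z)^{2\beta}\nu_v\big(Q(z,\widetilde R(z))\big).$$

Fubini's theorem gives $\int_\Omega\nu_v(Q(z,R))\,dz\le(2R)^d\nu_v(\Omega)$. Summing over scales,

$$\int_\Omega\widetilde R(z)^{-d-1}\nu_v\big(Q(z,\widetilde R(z))\big)\,dz\le C\nu_v(\Omega).$$

For $g\in\mathcal H$, the Cauchy–Schwarz inequality now yields

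$$\langle\mathcal Lg,v\rangle_{\mathcal H}^2\le\frac C{n^2}\Big(\int_\Omega|gv|\,dz\Big)^2\le\frac C{n^2}\,\nu_v(\Omega)\int_\Omega g^2\widetilde R^{2\beta+d+1}dz.$$

Divide by the left side of (15) and take the supremum over $v\ne0$. The resulting left side is $\langle\mathcal Lg,\lambda(T+\lambda)^{-1}\mathcal Lg\rangle_{\mathcal H}$. Its expectation is therefore at most

$$Cn^{-1-1/s}\int_\Omega g^2dz\le Cn^{-1/s}\|\mathcal L^{1/2}g\|_{\mathcal H}^2.$$

The lemma follows because $\mathcal L^{1/2}$ has dense range. □

**Proof of Theorem 1.** By Lemma 1, it suffices to treat a $C^2$ loss satisfying (2), with constants that depend on the loss only through $c_1$. Independence of the subsets and Lemma 4(i) give

$$E\|\bar f-f_0\|^2\le\|E\widehat f-f_0\|^2+C/(\kappa^2m).$$

For $t\in[0,1]$, let $\widehat f^{\,t}$ and $T_t$ be computed from the responses $tf_0(x_i)+\varepsilon_i$. Changing the signs of all errors changes the sign of $\widehat f^{\,0}$, so (B4) gives $E\widehat f^{\,0}=0$. By (6), the derivative of $\widehat f^{\,t}$ in $t$ is $f_0-\lambda(T_t+\lambda)^{-1}f_0$. Hence

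$$f_0-E\widehat f=Bf_0,\qquad B=\int_0^1E[\lambda(T_t+\lambda)^{-1}]\,dt,\qquad 0\le B\le I.$$

Since $tf_0\in\mathcal H_r$, Lemma 5 applies for every $t$. It gives $\|\mathcal L^{1/2}B^{1/2}\|_{\rm op}\le Cn^{-1/(2s)}$. The inequality $\|\mathcal L^rv\|_{\mathcal H}\le\|\mathcal L^{1/2}v\|_{\mathcal H}^{2r}\|v\|_{\mathcal H}^{1-2r}$ then gives $\|\mathcal L^rB^{1/2}\|_{\rm op}\le Cn^{-r/s}$. Therefore

$$\|Bf_0\|\le\|\mathcal L^{1/2}B^{1/2}\|_{\rm op}\|B^{1/2}\mathcal L^r\|_{\rm op}\le Cn^{-p/2}.\qquad\square$$

## Appendix B: Proofs for the lower bound

**Proof of Proposition 1.** By symmetry,

$$\Lambda'(t)=E\psi(\varepsilon+t)=\psi(-\infty)+\int P(\varepsilon>u-t)\,d\psi(u).$$

Under (B5), $q$ is bounded and continuous. Differentiation gives the formula for $\Lambda''$ and shows that $\Lambda''$ is bounded. If $\Lambda''(0)=0$, then $q(u)=0$ for $d\psi$-almost every $u$. Since $\int\{(\sqrt q)'\}^2=I_q/4$, the Cauchy–Schwarz inequality gives $q(u-t)\le I_q|t|/4$ at such $u$. Hence $\Lambda''(t)\le C|t|$. Both flatness claims follow from $\Lambda(0)=\Lambda'(0)=0$. □

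We record two inequalities. First, (4) and monotonicity of $\partial\rho$ give

$$2\lambda\|\widehat f\|_{\mathcal H}^2=\frac1n\sum_i\psi_i\widehat f(x_i)\le P_n[\psi(y)\widehat f(x)].\tag{16}$$

Here $E[\psi(y)\mid x]=\Lambda'(f_0(x))$, and $|\Lambda'(t)|\le C|t|$.

Second, suppose that $(x_i,\xi_i)$ are i.i.d. with $E[\xi^2\mid x]\le C$, and let $Z=(P_n-P)(\xi K_x)$. For any random $g\in\mathcal H$,

$$E|\langle Z,g\rangle_{\mathcal H}|\le Cn^{-1/2}(E\|g\|^2)^{\frac{1-s}2}(E\|g\|_{\mathcal H}^2)^{\frac s2}.\tag{17}$$

Indeed, for every $\mu>0$,

$$E\|(\mathcal L+\mu)^{-1/2}Z\|_{\mathcal H}^2\le\frac Cn\sum_j\frac{\mu_j}{\mu_j+\mu}\le\frac{C\mu^{-s}}n.$$

Apply the Cauchy–Schwarz inequality with $\mu=E\|g\|^2/E\|g\|_{\mathcal H}^2$. The same proof works if $f_0$ is random and the hypotheses and centering are conditional on $f_0$.

Let $e_j$ be the eigenfunctions of $\mathcal L$, normalized in $\mathcal H$.

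**Proof of Lemma 6.** We consider three ranges of $\lambda$.

*Small $\lambda$.* Suppose $\lambda\le n^{-1/s}$, so that $\kappa\le1$, and take $f_0=0$. We use isolated points, as Buchholz (2022) does for kernel interpolation. Let $z_i$ be isolated in $\Omega$, and put

$$F=\frac{\psi_i}{2\kappa},\qquad Y=|\widehat f|_{0,Q_i^2},\qquad X_j=|\widehat f|_{\beta,Q_i^{t_j}},\quad t_j=2-2^{-j},\ j\ge0.$$

Lemma 2 and (4) give

$$c_2X_j^2\le|F\widehat f(x_i)|+\theta X_{j+1}^2+C_\theta4^{\beta j}Y^2.$$

The $X_j$ are bounded, so iteration with $\theta=c_24^{-\beta}/2$ gives $X_0^2\le C(|F\widehat f(x_i)|+Y^2)$. By (12), $|F|\le C(X_0+Y)$. By (8), $|\widehat f(x_i)|\le\theta'X_0+C_{\theta'}Y$ for any $\theta'>0$. Taking $\theta'$ small, we obtain $X_0\le CY$, and therefore

$$|F|+|\widehat f(x_i)|\le CY.$$

Fix $t_*>0$ with $P(|\varepsilon|\ge2t_*)\ge1/2$. If $|\varepsilon_i|\ge2t_*$, then either $|\widehat f(x_i)|\ge t_*$ or $|\psi_i|\ge\psi(t_*)>0$. In both cases $Y\ge c$. For large $n$, the expected number of isolated points with $|\varepsilon_i|\ge2t_*$ is at least $cn$. Their cubes $Q_i^2$ have bounded overlap. Hence $V\ge c_xn^{-1}E|\widehat f|_{0,\Omega}^2\ge c$.

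For the other two ranges, let $M\in[1,n]$ and define

$$w=(M/n)^{1/2},\qquad\delta=w^{1/(1+\gamma)},\qquad\lambda(M)=\frac w{\delta M^{1/s}},$$

with $\delta=1$ if $\gamma=\infty$. The function $\lambda(M)$ is continuous, $\lambda(n)=n^{-1/s}$, and $n\lambda(M)^s=w^{s-2}\delta^{-s}$. For finite $\gamma$, the last expression equals $\delta^{-2-\gamma(2-s)}$. It is therefore enough to prove $V\ge c\delta^2$ for some $M$ with $\lambda(M)\le\lambda$.

Convexity gives $|\Lambda'(t)|\le\Lambda(2t)/|t|$. Together with flatness, this gives a constant $\bar t>0$ such that

$$\Lambda(t\delta)\le Ct^2\delta w,\qquad|\Lambda'(t\delta)|\le Cw\qquad\text{for }|t|\le\bar t.\tag{18}$$

*Large $\lambda$.* Let $M=1$ and $\lambda>A\lambda(1)$. Take $f_0=t\delta e_1$, where the constant $t>0$ is small enough that $f_0\in\mathcal H_r$ and $\|f_0\|_\infty\le\bar t\delta$. By (16) and (18),

$$E\|\widehat f\|_{\mathcal H}\le\frac{E\|P_n[\psi(y)K_x]\|_{\mathcal H}}{2\lambda}\le\frac{Cw}\lambda\le\frac{C\delta}A.$$

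Fix $A\ge1$ so large that $\|E\widehat f\|\le\|f_0\|/2$. Then $V\ge c\delta^2$.

*Intermediate $\lambda$.* If $n^{-1/s}<\lambda\le A\lambda(1)$, choose $M$ with $\lambda(M)\le\lambda\le A\lambda(M)$, and take $f_0=0$. Up to a constant, the objective is

$$G(f)=-P_n[\psi(\varepsilon)f(x)]+P_nD(\varepsilon,f(x))+\lambda\|f\|_{\mathcal H}^2.$$

Cut $[0,1]^d$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes. In each, place a rescaled copy $\varphi_l$ of a fixed smooth bump with values in $[0,1]$. The sums $Y_l=\sum_i\psi(\varepsilon_i)\varphi_l(x_i)$ satisfy $EY_l^2\asymp n/M$ and $EY_l^4\le C(n/M)^2$. Hence $E|Y_l|\ge c(n/M)^{1/2}$.

Let $g=t\delta\sum_l\operatorname{sign}(Y_l)\varphi_l$. Then $\|g\|_{\mathcal H}^2\le Ct^2\delta^2M^{1/s}$. By convexity, $D(\varepsilon,g(x))\le D(\varepsilon,t\delta)+D(\varepsilon,-t\delta)$. So (18) gives, for a small constant $t$,

$$EG(\widehat f)\le EG(g)\le(-ct+Ct^2)\delta w\le-c\delta w.$$

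On the other hand, let $U^2=E\|\widehat f\|_{\mathcal H}^2$. Using $D\ge0$ and (17), and then maximizing over $U$,

$$-EG(\widehat f)\le Cn^{-1/2}V^{\frac{1-s}2}U^s-\lambda U^2\le C\Big(\frac{V^{1-s}}{n\lambda^s}\Big)^{\frac1{2-s}}.$$

Thus $V^{1-s}\ge c\,n\lambda(M)^s(\delta w)^{2-s}=c\delta^{2-2s}$, as required. □

**Proof of Theorem 2.** Let $b=\sup_{f_0\in\mathcal H_r}\|E\widehat f-f_0\|$. The bias–variance decomposition gives

$$\mathcal E(m,n,\lambda)\ge\max(b^2,V/m),\qquad V\ge b^2.$$

Consider an integer $J\ge1$ such that

$$b^2\le\mu^{1+2r}/64,\qquad\text{where }\mu=\mu_{2J}.\tag{19}$$

If there is none, then $b^2\ge c$ and the theorem holds.

We use the prior from the van Trees inequality (Gill and Levit, 1995). Put $h=\mu^r/\sqrt J$ and $f_0=\sum_{J<j\le2J}\alpha_je_j$, where the $\alpha_j$ are independent with density $h^{-1}\cos^2(\pi\alpha/(2h))$ on $[-h,h]$. Then $f_0\in\mathcal H_r$. Let $S_j$ be minus the logarithmic derivative of this density at $\alpha_j$. We have

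$$ES_j\alpha_j=1,\qquad ES_j^2=\pi^2/h^2,\qquad E\alpha_j^2\ge h^2/9.$$

From now on expectations include the prior, and $U^2=E\|\widehat f\|_{\mathcal H}^2$. By (19), the vector with entries $\alpha_j-E[\langle\widehat f,e_j\rangle_{\mathcal H}\mid f_0]$, $J<j\le2J$, has length at most $b/\sqrt\mu\le\mu^r/8$. The triangle and Cauchy–Schwarz inequalities give

$$U\ge\mu^r/5,\qquad E\sum_jS_j\langle\widehat f,e_j\rangle_{\mathcal H}\ge J-\pi J/8\ge J/2.\tag{20}$$

Let $\xi_i=-(q'/q)(\varepsilon_i)$. For a $C^2$ loss, (6) and integration by parts, first in $\alpha_j$ and then in $\varepsilon_i$, give

$$\begin{aligned}E\sum_jS_j\langle\widehat f,e_j\rangle_{\mathcal H}&=E\sum_j\langle e_j,(T+\lambda)^{-1}Te_j\rangle_{\mathcal H}\le E\operatorname{tr}\{(T+\lambda)^{-1}T\}\\&=E\sum_i\frac{\partial\widehat f(x_i)}{\partial y_i}=E\sum_i\xi_i\widehat f(x_i).\end{aligned}$$

The trace is Stein's degrees of freedom (compare Li et al., 2007), and it is at most $n$. So the first expression is bounded both by $n$ and by the last expression. These two bounds pass to the original loss by Lemma 1. With (17) and (20), they yield

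$$J\le2n,\qquad J/n\le Cn^{-1/2}(E\|\widehat f\|^2)^{\frac{1-s}2}U^s.\tag{21}$$

Now take the largest $J$ satisfying (19). Then

$$b^2\asymp\mu^{1+2r}\asymp J^{-p}\ge cn^{-p}.\tag{22}$$

This gives the second term of the theorem, and the whole theorem for bounded $n$. For large $n$, we claim that

$$V\ge c(J/n)^a.\tag{23}$$

Since $J\le2n$, we may assume that $V$ is smaller than both one and the constant in Lemma 6. That lemma then forces $\gamma<\infty$ and

$$(n\lambda^s)^{-1}\le CV^{1+\gamma(2-s)/2}.\tag{24}$$

On the support of the prior, $\|f_0\|^2\le C\mu^{1+2r}\le CV$. Hence $E\|\widehat f\|^2\le CV$. Put $W=n^{-1/2}V^{(1-s)/2}U^s$. Center the right side of (16) conditionally on $f_0$, and apply (17), (19) and (20). This gives

$$2\lambda U^2\le CW+CE\big[\|f_0\|(\|f_0\|+b)\big]\le CW+C_4\mu U^2.$$

If $\lambda\le C_4\mu$, then $J/n\le C(n\lambda^s)^{-1}$. By (24), $V\le1$ and $s<1$, this is at most $CV^{1+\gamma/2}$.

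If $\lambda>C_4\mu$, then $\lambda U^2\le CW$. Substitute this into the definition of $W$, and use (21) and (24), to get

$$J/n\le CW\le C\Big(\frac{V^{1-s}}{n\lambda^s}\Big)^{\frac1{2-s}}\le CV^{1+\gamma/2}.$$

Since $1+\gamma/2=1/a$, this proves (23) in both cases. Finally, (22) and (23) give

$$\mathcal E(m,n,\lambda)\ge c\max\Big\{J^{-p},\frac{J^a}{mn^a}\Big\}\ge c(mn^a)^{-\frac p{p+a}}.$$

The last step takes the geometric mean of the two terms with weights $a/(p+a)$ and $p/(p+a)$. □

## References

R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*, second edition. Academic Press, 2003.

M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics*, 40, 1987.

M. Banerjee, C. Durot, and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47, 2019.

F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations*, 9, 1984.

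S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In *Conference on Learning Theory*, 2022.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

J. Chang, Y. Wang, H. Lian, and W.-X. Zhou. Harnessing collaborative networks for nonparametric quantile learning. arXiv:2611.13754, 2026.

D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

J. Fan, Y. Gu, and W.-X. Zhou. How do noise tails impact on deep ReLU networks? arXiv:2203.10418, 2022.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 1998.

K. Knight and G. W. Bassett. Second order improvements of sample quantiles using subsamples. Manuscript, University of Toronto, n.d.

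D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

Y. Li, Y. Liu, and J. Zhu. Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, 102, 2007.

H. Lian. Distributed learning of conditional quantiles in the reproducing kernel Hilbert space. In *Advances in Neural Information Processing Systems*, 2022.

H. Lian and X. Guo. Kernel-based distributed learning beyond least squares. *Journal of Machine Learning Research*, 27, 2026.

M. Liu, Z. Shang, and G. Cheng. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948, 2018.

J.-Y. Meng, Y. Mao, and Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74, 2005.

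Z. Shang and G. Cheng. Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research*, 18, 2017.

S. Volgushev, S.-K. Chao, and G. Cheng. Distributed inference for quantile regression processes. *Annals of Statistics*, 47, 2019.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16, 2015.

H. Zhong, J. Huang, L. F. Yang, and L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. In *Advances in Neural Information Processing Systems*, 2021.
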